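# Multiscale Change-point Segmentation: The Price of Parsimony

Claude

*Autonomous unpublished manuscript*

## Summary

Multiscale change-point segmentation recovers signals in an approximation space of order $\gamma$ at the rate $(\log n/n)^{\gamma/(2\gamma+1)}$. It is also parsimonious: with high probability, the signal changes somewhere within any two adjacent estimated segments. For Gaussian noise of known variance, we study how accurate *any* step function estimator can be if it keeps this guarantee, or violates it at no more than $v$ jumps.

For $v=0$, the logarithm cannot be removed, and the bounded signals at which the rate is attainable in $L^2$ are exactly those of the $L^2$-approximation space. For signals that are twice continuously differentiable between finitely many jumps and have no degenerate critical points, we find the trade-off between $v$ and the squared $L^2$-loss. If $v=o(n^{1/6})$, we obtain the exact asymptotic constant. If $n^{1/6}\lesssim v\lesssim n^{2/5}$, the optimal order is $(nv)^{-4/7}$, up to an arbitrarily slowly growing factor. For these signals and $v=0$, a randomized estimator has asymptotic $L^2$-loss smaller than that of SMUCE by a factor of at least $72^{1/3}\approx4.16$.

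## 1 Introduction

Consider the observations

$$y_i=n\int_{i/n}^{(i+1)/n}f(x)\,dx+\sigma\xi_i,\qquad i=0,\dots,n-1,\tag{1.1}$$

where $f$ is a bounded càdlàg function on $[0,1)$, $\sigma>0$ is known, and the $\xi_i$ are independent standard normal variables.

Guo (2017) and Li, Guo and Munk (2019) showed that multiscale segmentation methods, such as SMUCE (Frick et al., 2014), remain accurate when $f$ is not a step function. Their $L^2$-rates carry a logarithmic factor and do not improve beyond smoothness order one. The methods are used, however, because their jumps can be trusted, and an improvement should preserve this. We therefore ask:

(i) Can a method with equally trustworthy jumps have a better rate, or the same rate for more signals?

(ii) How many untrustworthy jumps must be tolerated to gain a given amount of accuracy?

### 1.1 Methodology

Let $g$ be a right-continuous step function with jumps $\tau_1<\dots<\tau_k$, and put $\tau_0=0$, $\tau_{k+1}=1$. We call $\tau_j$ *spurious* if $f$ is constant on $[\tau_{j-1},\tau_{j+1})$. Let $F(g,f)$ be the number of spurious jumps. A level $\beta\in(0,1)$ is fixed throughout.

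**Definition 1.1.1.** Let $v\ge0$ be an integer. A possibly randomized step function estimator $\hat f_n$ is *$v$-parsimonious* if

$$\mathbf P_f\{F(\hat f_n,f)>v\}\le\beta$$

for every step function $f$ with jumps on the grid $\{i/n\}$.

The multiscale estimators with deterministic scale penalties, calibrated at level $\beta$, are $0$-parsimonious (Proposition 2.2.1). Parsimony concerns only step signals. We will see that it nevertheless limits the accuracy at each individual signal, even a strictly monotone one, for which no jump can be spurious.

### 1.2 Related work

The closest results are the upper bounds of Guo (2017) and Li et al. (2019), and those of Boysen et al. (2009) for jump-penalized least squares, which contain the same logarithm. These are compared with unrestricted minimax bounds, which leave open whether the logarithm is needed for the guarantee on the jumps.

Control of false change-points is studied by Li et al. (2016), Verzelen et al. (2023), Fryzlewicz (2024), and Davis and Walther (2026). The optimality theory there concerns step signals. Testing an estimated jump on the stretch between its neighbours appears in Jewell et al. (2022). A conflict between selection and estimation is known in parametric regression (Yang, 2005). We are not aware of earlier lower bounds for the loss of a segmentation beyond step functions under a constraint on its false jumps.

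Our proofs borrow several ideas:

- Sparse mixtures and tail counts come from Ingster (1997) and Donoho and Jin (2004).
- Posterior arguments for lower bounds in multiple testing are used by Abraham et al. (2024).
- Bonferroni's rule with an estimated number of true hypotheses is studied by Finner and Gontscharuk (2009). See Rosset et al. (2022) for optimal familywise procedures.
- Describing all signals at which a rate holds is the maxiset approach (Kerkyacharian and Picard, 2002).

### 1.3 Main results

First, no $0$-parsimonious estimator improves on the rate $(\log n/n)^{\gamma/(2\gamma+1)}$ over the approximation classes of Guo (2017). This remains true if $n^\theta$ spurious jumps are allowed, for any $\theta<1/(2\gamma+1)$ (Theorem 3.2.1).

Secondly, the assumption on the signal cannot be weakened. If any $0$-parsimonious estimator attains this rate in $L^2$ at a single signal $f$, then $f$ lies in the $L^2$-approximation space of order $\gamma$ (Theorem 3.2.2). The multiscale estimator then attains the rate as well.

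Thirdly, suppose that $f$ is $C^2$ between finitely many jumps, with $|f'|+|f''|>0$ (Definition 4.2.1). Put $D(f)=\int_0^1|f'|^{2/3}$. Theorems 3.3.1 and 4.2.2 give the best squared $L^2$-loss attainable with probability tending to one:

| Spurious jumps allowed | Optimal squared loss |
|---|---|
| $0$ | $\sim\frac{D(f)}{12}\big(\frac{\sigma^2\log n}{4n}\big)^{2/3}$ |
| $n^\theta$, $0<\theta<1/6$ | $\sim\frac{D(f)}{12}\big(\frac{(1-6\theta)\sigma^2\log n}{4n}\big)^{2/3}$ |
| $n^\theta$, $1/6\le\theta\le2/5$ | $n^{-4(1+\theta)/7}$, up to an arbitrarily slowly growing factor |

In particular, squared loss $O_{\mathbf P}(n^{-2/3})$ is impossible if $v=o(n^{1/6})$, while $o_{\mathbf P}(n^{-2/3})$ is possible if $v/n^{1/6}\to\infty$.

Section 2 contains the preliminaries and Section 3 the lower bounds. Section 4 constructs the optimal estimator and compares it with SMUCE. Section 5 lists open questions.

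## 2 Mathematical methodology

### 2.1 Model and notation

Model (1.1) is that of Li et al. (2019), with Gaussian noise. Guo (2017) samples $f(i/n)$ instead. The two models agree for step signals with jumps on the grid, so Definition 1.1.1 and Theorem 3.2.1 apply to both.

Intervals have the form $[a,b)$. A *cell* is an interval $[i/n,(i+1)/n)$, and a *grid interval* is an interval made of cells. We write $m_I(f)$ for the mean of $f$ on $I$, and $\phi$, $\bar\Phi$ for the standard normal density and upper tail. Put

$$V(f;I)=\int_I(f-m_I(f))^2=\frac1{2|I|}\int_I\int_I(f(x)-f(x'))^2\,dx\,dx'.$$

If $f$ is $C^1$ on $I$, the mean value theorem gives

$$\frac{|I|^3}{12}\inf_I|f'|^2\le V(f;I)\le\frac{|I|^3}{12}\sup_I|f'|^2.\tag{2.1}$$

An interval is *crowded* if it contains at least three jumps of the estimator. If the signal is constant on a crowded interval, then the second of these jumps is spurious.

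### 2.2 Multiscale change-point segmentation

Let $\mathcal I$ be a system of grid intervals, with deterministic penalties $s_I$ and a threshold $q$. A *multiscale estimator* is any step function $g$ with the fewest jumps subject to

$$\frac1{\sqrt{n|I|}}\Big|\sum_{i/n\in I}(y_i-c_I)\Big|-s_I\le q\quad\text{whenever }I\in\mathcal I\text{ and }g\equiv c_I\text{ on }I.\tag{2.2}$$

Let $T$ be the maximum over $I\in\mathcal I$ of the left side, with $y_i-c_I$ replaced by $\sigma\xi_i$. SMUCE uses all grid intervals, $s_I=\sigma\sqrt{2\log(e/|I|)}$, and the $(1-\beta)$-quantile of $T$ as $q$.

Call an interval $U$ *admissible* if some constant satisfies (2.2) strictly for all $I\in\mathcal I$ contained in $U$. A feasible function can be overwritten on $U$ by such a constant. If we perturb the constant slightly so that it differs from the neighbouring values, the result is again feasible.

**Proposition 2.2.1.** *If $\mathbf P\{T<q\}\ge1-\beta$, then every multiscale estimator is $0$-parsimonious.*

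*Proof.* On $\{T<q\}$, every interval on which $f$ is constant is admissible. If $\hat\tau_j$ were spurious, overwriting the estimator on $[\hat\tau_{j-1},\hat\tau_{j+1})$ would save a jump. □

### 2.3 Approximation spaces

Let $\Gamma_k(f)$ and $\Delta_k(f)$ be the distances, in $L^\infty$ and $L^2$ respectively, from $f$ to the step functions with at most $k$ jumps. For $\gamma,L>0$, define

$$\mathcal A^\gamma_L=\Big\{f:\|f\|_{L^\infty}\le L,\ \sup_{k\ge1}k^\gamma\Gamma_k(f)\le L\Big\},\qquad \mathcal A_2^\gamma=\Big\{f:\sup_{k\ge1}k^\gamma\Delta_k(f)<\infty\Big\}.$$

Our benchmark is the following case of Li et al. (2019, Theorem 2), which extends Guo (2017, Theorem 3.2.1). Let $\mathcal I$ consist of all grid intervals, let $|s_I|\le a_0\sqrt{\log n}$, and let $q=a\sqrt{\log n}$ with $a>a_0+\sigma\sqrt8$. Then every multiscale estimator satisfies

$$\mathbf E\|\hat f_n-f\|_{L^2}^2=O\big((\log n/n)^{2\gamma/(2\gamma+1)}\big)\tag{2.3}$$

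for each bounded $f\in\mathcal A_2^\gamma$, and uniformly over $\mathcal A_L^\gamma$. By a union bound and Proposition 2.2.1, these estimators are $0$-parsimonious for large $n$.

## 3 Theory

### 3.1 Parsimony limits the density of jumps

The following lemma is the main tool. Its idea is to flatten the signal on a random set of windows that is too small to be detected. An estimator that crowds many windows is then likely to crowd some flattened ones.

**Lemma 3.1.1.** *For every $\delta\in(0,1)$ there are $A,c>0$, depending only on $\delta$, with the following property. Let $\mu>0$, and let $W_1,\dots,W_N$, $N\le k$, be disjoint grid intervals with $nV(f;W_j)\le\sigma^2\mu^2$. Suppose that*

$$(v+1)\,e^{A\mu}\max\big\{\sqrt k\,(e^{\mu^2}-1),\ e^{\mu^2/2}\big\}\le ck.\tag{3.1}$$

*Then every $v$-parsimonious estimator satisfies*

$$\mathbf P_f\{\text{at least }\delta k\text{ of the }W_j\text{ are crowded}\}\le\beta+\delta.$$

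*Proof.* Replace $f$ by its cell averages. This does not change the law of the data and does not increase $V(f;W_j)$.

(i) *An undetectable perturbation.* Put $g_j=(f-m_{W_j}(f))\mathbf 1_{W_j}$ and $\mu_j=\sqrt n\|g_j\|_{L^2}/\sigma\le\mu$, and let

$$\varepsilon=\frac\delta{12}\min\Big\{1,\ \frac1{\sqrt k\sinh(\mu^2/2)}\Big\}.$$

Let the $t_j$ be independent, equal to $1$ and $-1$ with probability $\varepsilon$ each, and $0$ otherwise. The step signal $f_t=f-\sum_jt_jg_j$ is constant on $W_j$ if $t_j=1$. Its likelihood ratio with respect to $f$ is

$$\prod_j\exp(t_j\mu_jZ_j-t_j^2\mu_j^2/2),$$

where the statistics $Z_j$ are independent standard normal under $\mathbf P_f$. (Set $Z_j=0$ if $\mu_j=0$.)

Let $\mathbf Q$ denote the law with the random signal $f_t$. The $\chi^2$-divergence of the law of the data under $\mathbf Q$ from $\mathbf P_f$ satisfies

$$1+\chi^2=\prod_j\big(1+4\varepsilon^2(\cosh\mu_j^2-1)\big)\le\exp\big(8k\varepsilon^2\sinh^2(\mu^2/2)\big)\le e^{\delta^2/18}.$$

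Hence the total variation distance is at most $\delta/6$.

Choose $A$ with $2\bar\Phi(A)\le\delta^2/8$. Let $E$ be the event that at least $\delta k/2$ crowded windows have $|Z_j|\le A$. By Markov's inequality, the probability in the lemma is at most

$$\mathbf P_f(E)+\delta/4\le\mathbf Q(E)+\delta/2.\tag{3.2}$$

(ii) *The posterior.* Given the data and the randomization of the estimator, the $t_j$ are independent. If $|Z_j|\le A$, the $j$th likelihood factor is at most $e^{A^2/2}$ for each value of $t_j$. Therefore

$$\mathbf Q(t_j=1\mid y)\ge\varepsilon e^{-A\mu-\mu^2/2-A^2/2}.$$

Let $X$ count the crowded windows with $t_j=1$, so that $X\le F(\hat f_n,f_t)$. Take $c=\delta^3e^{-A^2/2}/192$. Since $2e^{\mu^2/2}\sinh(\mu^2/2)=e^{\mu^2}-1$, condition (3.1) shows that on $E$ the conditional mean of $X$ is at least $8(v+1)/\delta$.

The conditional variance is at most the conditional mean. By Chebyshev's inequality, $X\le v$ has conditional probability at most $\delta/2$ on $E$. Thus

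$$\beta\ge\mathbf Q\{X>v\}\ge\mathbf Q(E)-\delta/2.$$

Together with (3.2), this proves the lemma. □

### 3.2 Lower bounds for approximation spaces

We first show that the logarithm in (2.3) is necessary. For a worst-case bound the perturbation need not be undetectable, so the posterior argument alone suffices.

**Theorem 3.2.1.** *Let $\gamma,L,p>0$, and let $v_n\le n^\theta$ with $0\le\theta<1/(2\gamma+1)$. There is $c>0$ such that all $v_n$-parsimonious estimators satisfy*

$$\liminf_{n\to\infty}\sup_{f\in\mathcal A_L^\gamma}\mathbf P_f\Big\{\|\hat f_n-f\|_{L^p}\ge c\Big(\frac{\log n}n\Big)^{\gamma/(2\gamma+1)}\Big\}\ge1-\beta.$$

*Proof.* Define $\eta>0$ by $\theta+2\eta=1/(2\gamma+1)$. Put

$$\mu^2=\eta\log n,\quad k=\big\lfloor c_1(n/\log n)^{1/(2\gamma+1)}\big\rfloor,\quad m=\lfloor n/(6k)\rfloor,\quad a=\sigma\mu/\sqrt{6m}.$$

Take $k$ consecutive windows of $6m$ cells. Let $g_j$ alternate between $a$ and $-a$ on the sixths of the $j$th window, and vanish elsewhere. Draw $\omega$ uniformly from $\{0,1\}^k$ and use the signal $f_\omega=\sum_j\omega_jg_j$. It has at most $6k$ jumps. For small $c_1$ we have $a(6k)^\gamma\le L$, so $f_\omega\in\mathcal A_L^\gamma$.

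The normalized projections of the data on the $g_j$ are $Z_j\sim N(\omega_j\mu,1)$. All but $o_{\mathbf P}(k)$ of them are at most $2\mu$. For those,

$$\mathbf P(\omega_j=0\mid y)=(1+e^{\mu Z_j-\mu^2/2})^{-1}\ge\tfrac12n^{-3\eta/2}.$$

Since $kn^{-3\eta/2}/(v_n+1)\to\infty$, the argument in step (ii) of Lemma 3.1.1 shows that at least $k/4$ windows are crowded with probability at most $\beta+o(1)$.

Consequently, with probability at least $1-\beta-o(1)$, at least $k/8$ windows are uncrowded and have $\omega_j=1$. In each of them, $\hat f_n$ is constant on one of the three thirds, and $|\hat f_n-f_\omega|\ge a$ on half of that third. This gives $\|\hat f_n-f_\omega\|_{L^p}\ge50^{-1/p}a$ for large $n$, and $a$ has the required order. □

By (2.3), the bound is sharp for $0<p\le2$. The next theorem is a converse to (2.3) at a single signal. The estimators may be tailored to that signal.

**Theorem 3.2.2.** *Let $\gamma>0$, and let $v_n\le n^\theta$ with $0\le\theta<1/(4\gamma+2)$. Let $f$ be bounded and càdlàg. Suppose that for some $R>0$ and some $v_n$-parsimonious estimators,*

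$$\liminf_{n\to\infty}\mathbf P_f\Big\{\|\hat f_n-f\|_{L^2}^2\le R\Big(\frac{\sigma^2\log n}n\Big)^{2\gamma/(2\gamma+1)}\Big\}>\beta.\tag{3.3}$$

*Then $\limsup_{k\to\infty}k^{2\gamma}\Delta_k(f)^2\le CR^{2\gamma+1}$, where $C$ depends only on $\gamma$ and $\theta$.*

*Proof.* Define $\eta>0$ by $\theta+2\eta=1/(4\gamma+2)$. Put $s=2\gamma/(2\gamma+1)$, $\lambda_n=\eta\sigma^2\log n/n$, and

$$a_j=j^{2\gamma}\Delta_j(f)^2,\qquad b=\big(4\cdot15^{2\gamma}(2/\eta)^sR\big)^{2\gamma+1},\qquad b_j=\max\{a_j,b\}.$$

Fix $0<\delta\le15^{-2\gamma}/40$ such that the left side of (3.3) exceeds $\beta+\delta$. For large $j$, choose $n$ with

$$b_jj^{-2\gamma-1}\le\lambda_n\le2b_jj^{-2\gamma-1}.$$

The left side tends to zero, so $n\to\infty$ as $j\to\infty$.

(i) *Windows.* For large $n$, every cell $I$ has $V(f;I)\le\|f\|_{L^\infty}^2/n\le\lambda_n$. Take a partition of $[0,1)$ into the smallest number $N$ of grid intervals $W$ with $V(f;W)\le\lambda_n$. Pairing neighbours gives $\lfloor N/2\rfloor$ disjoint intervals with $V>\lambda_n$. A step function with at most $j$ jumps is constant on all but at most $j$ of them. Hence

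$$(\lfloor N/2\rfloor-j)\lambda_n\le\Delta_j(f)^2\le j\lambda_n,$$

and so $N\le5j$.

(ii) *A better approximant.* Apply Lemma 3.1.1 with $k=5j$ and $\mu^2=\eta\log n$. Condition (3.1) holds for large $j$, because

$$(v_n+1)e^{A\mu+\mu^2}\le n^{\theta+\eta+o(1)},\qquad\sqrt k\ge(b/\lambda_n)^{1/(4\gamma+2)}=n^{\theta+2\eta-o(1)}.$$

Thus some realization of $\hat f_n$ satisfies the loss bound in (3.3) and crowds fewer than $5\delta j$ windows. On each crowded window, replace it by the mean of $f$. The result has at most $3N\le15j$ jumps, so

$$\Delta_{15j}(f)^2\le R(\lambda_n/\eta)^s+5\delta j\lambda_n.$$

(iii) *Recursion.* Multiplying by $(15j)^{2\gamma}$, we obtain, for all $j$ beyond some $j_0$,

$$a_{15j}\le15^{2\gamma}\big(R(2/\eta)^sb_j^s+10\delta b_j\big)\le\tfrac12\max\{a_j,b\}.$$

Hence $a_{15^ij_0}\le b$ for large $i$. As $\Delta_k(f)$ is non-increasing, $\limsup_ka_k\le15^{2\gamma}b$. □

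**Remark 3.2.3.** For $v_n$ as in Theorem 3.2.2, combining the theorem with (2.3) gives a characterization. Some $v_n$-parsimonious estimator has $L^2$-loss $O_{\mathbf P}((\log n/n)^{\gamma/(2\gamma+1)})$ at $f$ if and only if $f\in\mathcal A_2^\gamma$. Replacing $O_{\mathbf P}$ by $o_{\mathbf P}$ forces $\Delta_k(f)=o(k^{-\gamma})$.

### 3.3 Lower bounds for piecewise smooth signals

Call $f$ *piecewise $C^1$* if $[0,1)$ splits into finitely many intervals such that $f$ has a $C^1$ extension to the closure of each. We distinguish two cases.

**Case I:** $v_n=o(n^{1/6})$. Here we put

$$\Lambda_n=\log\frac{n^{1/6}}{v_n+1},\qquad r_n(f)=\frac{D(f)}{12}\Big(\frac{3\sigma^2\Lambda_n}{2n}\Big)^{2/3}.$$

**Case II:** $n^{1/6}=O(v_n)$ and $v_n=O(n^{2/5})$.

**Theorem 3.3.1.** *Let $f$ be piecewise $C^1$ with $D(f)>0$, and let $\hat f_n$ be $v_n$-parsimonious.*

*(i) In Case I, for every $c<1$,*

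$$\limsup_{n\to\infty}\mathbf P_f\{\|\hat f_n-f\|_{L^2}^2\le c\,r_n(f)\}\le\beta.$$

*(ii) In Case II, for every sequence $a_n\to\infty$,*

$$\limsup_{n\to\infty}\mathbf P_f\{\|\hat f_n-f\|_{L^2}^2\le a_n^{-1}(nv_n)^{-4/7}\}\le\beta.$$

*Proof.* We begin with a deterministic bound. Fix $\varepsilon\in(0,1)$. Choose finitely many disjoint intervals $U_i$ on which $f$ is $C^1$, and numbers $b_i>0$, such that

$$b_i\le|f'|\le(1+\varepsilon)b_i\ \text{ on }U_i,\qquad D_\varepsilon:=\sum_ib_i^{2/3}|U_i|\ge(1-\varepsilon)D(f).$$

Let $H=H_n\to0$ with $nH\to\infty$. Fill each $U_i$ with as many consecutive grid intervals of length $\ell_i=\lfloor nHb_i^{-2/3}\rfloor/n$ as possible, and call these the *$H$-windows*. Their number is $k\sim D_\varepsilon/H$. By (2.1), each has $V\le(1+\varepsilon)^2H^3/12$.

For a fixed integer $B$, group the windows in each $U_i$ into blocks of $B$ consecutive ones. Suppose a step function $g$ has at most $J$ jumps in the interior of a block. By (2.1) and convexity, its squared error on that block is at least $b_i^2(B\ell_i)^3/(12(J+1)^2)$. If this holds for all but $\delta k$ blocks, then

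$$\|g-f\|_{L^2}^2\ge(1-B\delta-o(1))\,\frac{B^2}{(J+1)^2}\,\frac{D_\varepsilon H^2}{12}.\tag{3.4}$$

Now take $H^3=12\sigma^2\mu^2/((1+\varepsilon)^2n)$, so that $k\asymp(n/\mu^2)^{1/3}$. Whenever (3.1) holds, Lemma 3.1.1 shows that $\hat f_n$ satisfies (3.4) with $J=2B$, with probability at least $1-\beta-\delta$.

(i) Choose $\mu^2=(1-\varepsilon)\Lambda_n$. Since $\Lambda_n\to\infty$,

$$\frac{(v_n+1)e^{A\mu+\mu^2}}{\sqrt k}=O\big(\Lambda_n^{1/6}e^{-\varepsilon\Lambda_n+A\sqrt{\Lambda_n}}\big)\to0,$$

so (3.1) holds for large $n$. For $\delta<1/B$, the right side of (3.4) is at least

$$(1-B\delta-o(1))\Big(\frac{2B}{2B+1}\Big)^2\frac{(1-\varepsilon)^{5/3}}{(1+\varepsilon)^{4/3}}\,r_n(f).$$

Take $\varepsilon$ small and $B$ large, and then let $\delta\to0$.

(ii) Take $\varepsilon=1/2$, $B=1$, $\delta\le1/2$, and $\mu^2=a(n^{1/6}/v_n)^{6/7}$ with $a\in(0,1]$. Then $\mu$ is bounded and $k\asymp a^{-1/3}(nv_n)^{2/7}$. With constants independent of $a$,

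$$v_n\mu^2/\sqrt k=O(a^{7/6}),\qquad v_n/k=O(a^{1/3}).$$

So (3.1) holds if $a$ is small enough, depending on $\delta$. The right side of (3.4) is then at least a positive constant times $(nv_n)^{-4/7}$. Since $\delta$ can be arbitrarily small, the claim follows. □

**Remark 3.3.2.** The bound $\beta$ cannot be lowered. A parsimonious estimator may, with probability $\beta$, ignore the data and return an arbitrarily good step approximation of one fixed $f$.

## 4 Implementation and comparison

### 4.1 An estimator attaining the bounds

The estimator proposes jumps with density proportional to an estimate of $|f'|^{2/3}$, the classical optimal knot density (cf. Burchard and Hale, 1975). With $k$ proposals, a Bonferroni correction would require test statistics with mean about $\sqrt{2\log k}$. For $v=0$, Lemma 3.1.1 leaves room for half of that. To reach this limit, we first certify that few of the tested windows are flat, and then correct only for those few.

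Write $v=v_n$ and $\Lambda=\Lambda_n$. In Case II, fix $a_n\to\infty$; decreasing it if necessary, assume $a_n\le\log n$. The parameters are:

| | $\mu$ | $t$ | $u$ | $M$ |
|---|---|---|---|---|
| Case I | $\Lambda^{1/2}+\Lambda^{1/4}$ | $\Lambda^{1/2}$ | $2\Lambda^{1/2}$ | $\beta(v+1)/(2\bar\Phi(t))$ |
| Case II | $a_n^{1/2}(n^{1/6}/v)^{3/7}$ | $-\infty$ | $1$ | $v+1$ |

Further, set $\alpha=1/\log n$, $\kappa=n^{-1/6}$, $l=\lceil(\log n)^6\rceil$, and

$$h=(1+\alpha)\Big(\frac{3\sigma^2\mu^2}{2n}\Big)^{1/3},\qquad\psi(x)=\bar\Phi(u-x)+\bar\Phi(u+x),\qquad G=M(\psi(\mu)-\psi(0)).$$

The construction is used for all $n$ beyond a bound that does not depend on $f$. For smaller $n$ we return a constant.

Generate independent standard normal variables $\zeta_i$. As in Rasines and Young (2023), split the data into

$$y'=y+\sigma\zeta/\alpha,\qquad y''=y-\sigma\alpha\zeta.$$

These are independent samples from (1.1), with variances $\sigma_1^2=\sigma^2(1+\alpha^{-2})$ and $\sigma_2^2=\sigma^2(1+\alpha^2)$. All least squares fits below regress on cell midpoints.

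**Step 1: Large jumps.** Mark $i/n$, $l\le i\le n-l$, if the means of $y'$ over the $l$ cells on its two sides differ by more than $4\sigma_1\sqrt{\log n/l}$. Select a maximal set of marked points at mutual distances greater than $2l/n$, and call them *anchors*. If two points among the anchors, $0$ and $1$ are closer than $2n^{-1/5}$, return a constant. Otherwise remove $[x-l/n,x+l/n)$ for every anchor $x$. The remaining intervals are the *pieces*.

**Step 2: Candidates.** Cut each piece into grid intervals with lengths between $n^{-1/5}$ and $3n^{-1/5}$. On each of these, let $d$ be the least squares slope of $y'$, and let $\tilde f$ be the least squares line of $y''$. Put $w=\max\{|d|,\kappa\}^{2/3}$.

Now cut each piece, from left to right, into *atoms* on which $\int w=h$; the last atom may have smaller integral. The points separating two atoms of a piece are the *candidates* $x_1<x_2<\cdots$. Let $W_j$ be the union of the two atoms adjacent to $x_j$.

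**Step 3: Tests.** Let $\hat d_j$ be the least squares slope of $y''$ over the cells contained in $W_j$, and let $1/\lambda_j$ be its standard deviation given $y'$. Set $\lambda_j=0$ if there are fewer than two such cells. Call $x_j$ *eligible* if

$$|d(x_j)|\ge\kappa\quad\text{and}\quad\hat\nu_j:=\lambda_j|d(x_j)|\ge\mu.$$

For the $K$ eligible candidates put $z_j=\lambda_j\,\mathrm{sign}(d(x_j))\,\hat d_j$, and let $N=\#\{j:|z_j-\hat\nu_j|>u\}$. Check whether

$$16(K\psi(0)+G)\le\beta G^2\quad\text{and}\quad N\le K\psi(0)+G/2.\tag{4.1}$$

If not, return a constant. Otherwise *keep* the eligible candidates with $z_j>t$.

**Step 4: Levels.** Cut $[0,1)$ at the anchors and the kept candidates. On each resulting segment, let $f_n^*$ be the mean of $\tilde f$ over the part of the segment that lies in a piece.

### 4.2 Parsimony and convergence

**Definition 4.2.1.** A signal is *regular* if it has finitely many jumps and, on the closure of each interval between jumps, has a $C^2$ extension with $|f'|+|f''|>0$.

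Examples are the Heavisine signal and step functions with an added sinusoidal trend. Both appear in the simulations of Guo (2017).

**Theorem 4.2.2.** *In Cases I and II, the estimator $f_n^*$ is $v_n$-parsimonious. For every regular $f$,*

$$\|f_n^*-f\|_{L^2}^2\le(1+o_{\mathbf P}(1))\,r_n(f)\qquad\text{in Case I},$$

$$\|f_n^*-f\|_{L^2}^2=o_{\mathbf P}\big(a_n(nv_n)^{-4/7}\big)\qquad\text{in Case II}.$$

*Proof.* Given $y'$, we have $z_j\sim N(\nu_j,1)$ for some $\nu_j$, and the $z_j$ with indices of equal parity are independent. Hence, conditionally on $y'$,

$$\mathrm{Var}\,N\le2\,\mathbf EN,\qquad X:=\mathbf EN-K\psi(0)=\sum_j\big(\psi(\nu_j-\hat\nu_j)-\psi(0)\big).\tag{4.2}$$

Sums over $j$ run over the eligible candidates. The function $\psi$ is even and increasing on $[0,\infty)$, so every term is non-negative.

(i) *Parsimony.* Let $f$ be arbitrary. With probability at least $1-1/n$, the noise in every difference of Step 1 is at most $3\sigma_1\sqrt{\log n/l}$ in absolute value. Then $f$ is non-constant on every removed interval, so no anchor is a spurious jump.

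If a kept candidate $x_j$ is a spurious jump, then $f$ is constant on $W_j$, and so $\nu_j=0$. Condition on $y'$, and let $K_0$ be the number of eligible candidates with $\nu_j=0$.

Suppose $K_0<M$. In Case I, Markov's inequality bounds the probability of keeping more than $v$ of these by $M\bar\Phi(t)/(v+1)=\beta/2$. In Case II this probability is zero.

Suppose $K_0\ge M$. Then $X\ge G$. If the first inequality in (4.1) holds, Chebyshev's inequality bounds the probability of the second by

$$\frac{8(K\psi(0)+X)}{X^2}\le\frac{8(K\psi(0)+G)}{G^2}\le\frac\beta2.$$

Altogether, $\mathbf P_f\{F(f_n^*,f)>v\}\le\beta/2+1/n\le\beta$.

(ii) *The pilot estimates.* From now on $f$ is regular. Constants may depend on $f$, and $\tilde O$ hides powers of $\log n$.

The threshold in Step 1 tends to zero and is much larger than $l/n$. On the noise event in (i), for large $n$, every marked point is therefore at distance less than $l/n$ from a jump, and the grid point nearest to each jump is marked. So there is exactly one anchor per jump, and the pieces contain no jump.

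On a grid interval within a piece, the least squares slope of the cell averages of $f$ is a weighted average of $f'$ with non-negative weights. A Gaussian union bound over all grid intervals of length at least $n^{-1/5}$ now gives

$$|d-f'|\le e_n:=n^{-1/5}(\log n)^2\quad\text{on the pieces},$$

with probability tending to one. We condition on a value of $y'$ with these properties. All bounds below are uniform in that value.

Put $\rho=e_n/\kappa=\tilde O(n^{-1/30})$. In both cases $n^{-2/5}=O(h)$ and $h=\tilde O(n^{-1/3})$. Atoms have length at most $h\kappa^{-2/3}=o(e_n)$. Thus, on each atom and each $W_j$, all values of $d$ and $f'$ differ by $O(e_n)$. On these intervals $w$ is constant up to a factor $1+O(\rho)$, and $|f'|^{2/3}\le(1+O(\rho))w$. Also $w-|f'|^{2/3}\to0$ uniformly. By (2.1),

$$V(f;\text{atom})\le(1+o(1))\frac{h^3}{12},\qquad\#\{\text{atoms}\}=(1+o(1))\frac{D(f)}h.\tag{4.3}$$

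Suppose $|d(x_j)|\ge\kappa$ and $x_j$ is not the last candidate of its piece. Then $|W_j|=2h|d(x_j)|^{-2/3}(1+O(\rho))$, and

$$\hat\nu_j^2=\frac{n|W_j|^3d(x_j)^2}{12\sigma_2^2}(1+O(\rho))=\mu^2\,\frac{(1+\alpha)^3}{1+\alpha^2}(1+O(\rho))\ge\mu^2.$$

So $x_j$ is eligible. Apart from $O(1)$ exceptions, the ineligible candidates therefore have $W_j\subset\{|f'|\le2\kappa\}$. By regularity this set has measure $O(\kappa)$, and $w=O(\kappa^{2/3})$ on it. Hence

$$\#\{\text{ineligible candidates}\}=O(\kappa^{5/3}/h).\tag{4.4}$$

Every eligible candidate satisfies $\hat\nu_j\le2\mu$ and $|W_j|\ge\frac12h|d(x_j)|^{-2/3}$. Moreover,

$$|\nu_j-\hat\nu_j|=O(\lambda_je_n)=O(\mu e_n/|d(x_j)|)=O(\mu\rho).$$

Since $|d(x_j)|^{-2}\le2\kappa^{-4/3}|W_j|/h$ and $\sum_j|W_j|\le2$, it follows that

$$\sum_j(\nu_j-\hat\nu_j)^2=O(\mu^2e_n^2\kappa^{-4/3}/h)=\tilde O(\mu^2n^{-8/45}/h).\tag{4.5}$$

(iii) *The check succeeds.* For $u\ge1$ and $|x|\le1/u$, the Mills ratio bound $\phi(u)\le u\psi(0)$ gives

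$$\psi''(x)=(u-x)\phi(u-x)+(u+x)\phi(u+x)\le2eu\phi(u)\le6u^2\psi(0).$$

We have $\psi'(0)=0$ and $u\mu\rho\to0$. So (4.2) and (4.5) yield

$$X=\tilde O\big(\mu^2n^{-8/45}\psi(0)/h\big).$$

Since $K=O(1/h)$, Chebyshev's inequality shows that (4.1) holds with probability tending to one, provided that

$$G\to\infty,\qquad\psi(0)/h=o(G^2),\qquad X=o(G).\tag{4.6}$$

In Case I, $\psi(\mu)\ge\bar\Phi(\Lambda^{1/2}-\Lambda^{1/4})$. This is of larger order than both $\bar\Phi(t)$ and $\psi(0)$, so $G/(v+1)\to\infty$. Next, $\psi(0)\le e^{-2\Lambda}=(v+1)^2n^{-1/3}$, which gives $\psi(0)/h=O((v+1)^2)$. Finally, $X=\tilde O((v+1)^2n^{-8/45})=o(v+1)$, because $8/45>1/6$.

In Case II, $u=1$ and $\psi''(0)>0$, so $G\ge c\,v\min\{\mu^2,1\}$ for some $c>0$. Also $h\asymp a_n^{1/3}(nv)^{-2/7}$. Therefore

$$G^2h\ge c'\min\big\{a_n^{7/3},\ a_n^{1/3}(v/n^{1/6})^{12/7}\big\}\to\infty.$$

As $\mu^2=O(\log n)$ and $1/(hv)=O(n^{1/6})$, we also have $X/G=\tilde O(n^{1/6-8/45})\to0$. This proves (4.6) in both cases.

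(iv) *The loss.* Let $S$ range over the intervals into which the eligible candidates with $z_j>t$ cut the pieces. The piecewise linear fit $\tilde f$ has integrated squared bias and variance $O(n^{-4/5})$, and $\sup|\tilde f|=O_{\mathbf P}(1)$. The removed intervals have total length $O(l/n)$. When (4.1) holds, we thus have

$$\|f_n^*-f\|_{L^2}^2\le\sum_SV(f;S)+O_{\mathbf P}(n^{-4/5}).\tag{4.7}$$

By (4.3), the intervals $S$ consisting of one atom contribute at most $(1+o(1))D(f)h^2/12$. For the others we use

$$\sup_S|f'|^{2/3}\le\frac C{|S|}\int_S|f'|^{2/3}.\tag{4.8}$$

To prove this, let $Z$ be the finite set of zeros of $f'$ in the closed smooth part containing $S$. If $Z$ is empty, (4.8) is clear. Otherwise $|f'|\asymp\mathrm{dist}(\cdot,Z)$ there. With $R=\sup_S\mathrm{dist}(\cdot,Z)$, we have $|S|\le2R\,\#Z$. The distance is at least $R/2$ on a subinterval of $S$ of length $\min\{|S|,R/2\}\ge|S|/(4\#Z)$, and (4.8) follows.

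By (2.1) and (4.8), an interval $S$ made of $r$ atoms has $V(f;S)\le C(rh)^3$. Write $r-1=i_S+j_S$, where $i_S$ and $j_S$ count the ineligible and the eligible candidates in its interior. For $r\ge2$ we have $r^3\le32(i_S^3+j_S^3)$. By (4.4),

$$h^3\sum_Si_S^3=O(\kappa^5)=O(n^{-5/6})=o(h^2).$$

In Case II all $j_S$ vanish. In Case I, each eligible candidate has $z_j\le t$ with probability at most $\pi_n=\bar\Phi(\Lambda^{1/4}-1)\to0$. The candidates counted by $j_S$ are consecutive among the eligible ones, and at least half of them have indices of the same parity. Hence

$$\mathbf E\sum_Sj_S^3\le K\sum_{m\ge1}m^3\pi_n^{m/2}=o(1/h).$$

Inserting these bounds in (4.7) gives

$$\|f_n^*-f\|_{L^2}^2\le(1+o_{\mathbf P}(1))\frac{D(f)h^2}{12}+O_{\mathbf P}(n^{-4/5}).$$

Both assertions now follow from the definition of $h$. □

### 4.3 Comparison with SMUCE

**Proposition 4.3.1.** *Let $f$ be piecewise $C^1$ with $D(f)>0$. Every SMUCE solution $\hat f_n$ satisfies*

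$$\|\hat f_n-f\|_{L^2}^2\ge(1-o_{\mathbf P}(1))\,\frac{D(f)}{12}\Big(\frac{18\sigma^2\log n}n\Big)^{2/3}.$$

*Proof.* Use the $H$-windows from the proof of Theorem 3.3.1, with

$$H=\frac{1-\varepsilon}{1+\varepsilon}\Big(\frac{18\sigma^2\log n}n\Big)^{1/3}.$$

Let $c_W$ be the value of $f$ at the midpoint of a window $W$. For a grid interval $I\subset W$ with $|I|=x|W|$, comparison with a line of slope $\pm b_i$ gives

$$\sqrt{n|I|}\,|m_I(f)-c_W|\le\tfrac12\sqrt{nH^3x}\,(1+\varepsilon-x).$$

This bias is at most $C\sigma\sqrt{x\log n}$. Maximizing over $x$ shows that it is also at most $(1-\varepsilon)^{3/2}\sigma\sqrt{(2/3)\log n}$.

For a Brownian motion $\mathbb B$, Dümbgen and Spokoiny (2001, Theorem 2.1) show that

$$\sup_{0\le a<b\le1}\Big(\frac{|\mathbb B(b)-\mathbb B(a)|}{\sqrt{b-a}}-\sqrt{2\log\frac e{b-a}}\Big)<\infty\quad\text{a.s.}$$

By scaling, the normalized noise on all $I\subset W$ is at most $\sigma\sqrt{2\log(e/x)}+O_{\mathbf P}(1)$, with the same stochastic bound for every $W$.

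We have $q\ge-\sigma\sqrt2$ and $2\log(1/|W|)\sim(2/3)\log n$. So the margin $q+s_I-\sigma\sqrt{2\log(e/x)}$ is at least $c\sigma\sqrt{\log n}$ for some $c>0$ and all $x\ge1/n$. For fixed $x_0>0$, it is at least $(1-o(1))\sigma\sqrt{(2/3)\log n}$ uniformly in $x\ge x_0$. Choosing $x_0$ with $C\sqrt{x_0}\le c/2$, we see that each window is admissible with probability tending to one, uniformly over the windows.

Thus all but $o_{\mathbf P}(k)$ blocks consist of admissible windows. Such a block has at most $B+1$ jumps of $\hat f_n$ in its interior, since otherwise overwriting its $B$ windows would save a jump. Apply (3.4) with $J=B+1$, and let $\delta\to0$, $B\to\infty$ and $\varepsilon\to0$, in this order. □

For $v=0$, this bound is $72^{2/3}r_n(f)$. On regular signals, $f_n^*$ therefore reduces the asymptotic $L^2$-loss of SMUCE by a factor of at least $72^{1/3}$, with the same protection against spurious jumps. By Theorem 3.3.1, no $0$-parsimonious estimator has a smaller constant than $f_n^*$.

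## 5 Discussion and outlook

Among estimators without spurious jumps, the $L^2$-theory of multiscale segmentation cannot be improved in its rate, its logarithmic factor, or its class of bounded signals. On regular signals the constant can be improved, and we have found its optimal value. Passing the squared loss $n^{-2/3}$ requires tolerating about $n^{1/6}$ spurious jumps, which is the square root of the number of segments used.

Several questions remain open.

(a) The estimator $f_n^*$ is designed to show that the lower bounds are sharp. It is randomized, its analysis is asymptotic, and we make no claim about its accuracy for signals that are not regular. A practical method with the optimal constant would be valuable.

(b) For rough signals, Theorem 3.2.2 identifies when the rate is attainable, but not the optimal constant. The constant is also open in Case II.

(c) Our lower bounds use Gaussian likelihood ratios. We do not know how the constant in Case I changes for other noise distributions.
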